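# Tight Peak-Error Bounds for Adaptive Event-based Distributed Optimization on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far agents can stray from the minimizer while their coupling gains adapt. We study the event-triggered algorithm of Wu, Li, Ding and Li on connected, undirected, unweighted graphs of bounded degree, with globally Lipschitz local gradients and a strongly convex average cost. For their gain law, started from zero gains, the worst-case root-mean-square peak error is found up to a constant factor on every such graph, over a fixed class of costs. It has order $N^2$ on a path of $N$ agents and $\sqrt N$ on a complete binary tree, even for arbitrarily small initial errors. We then prove a lower bound for all disagreement-driven gain and triggering rules, valid once the curvature exceeds a level independent of $N$. The bound is set by the absolute algebraic connectivity and has order $N$ and $\log N$ on these two graphs. A modified fully distributed law attains it on every graph considered. Gains that also use the agents' displacements can make the peak grow arbitrarily slowly with $N$.

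**Index Terms**—Distributed optimization, event-triggered control, adaptive control, scalability, lower bounds.

## I. INTRODUCTION

In the distributed optimization problem (DOP), agents minimize a sum of private costs by communicating with their neighbors. Proportional-integral algorithms solve it in continuous time [1], [2], and event-triggered algorithms are available for convex [2] and nonconvex [3] costs. When some local costs are nonconvex, the required coupling strength depends on the whole network.

Adaptive gains, familiar from synchronization [4], remove the need to know this strength [5], [6]. Wu, Li, Ding and Li [7] combine adaptive edge gains with event-triggered communication. Their mechanism is scalable in the sense that its parameters involve no global information, and it uses only relative states. These works address asymptotic convergence. While the gains are still too small, however, the nonconvex costs push the agents away from the minimizer. A design can therefore be independent of the network while its transient is not.

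Two lines of work come closest to this issue. For fixed linear relative feedback, large networks can lose coherence [8] or stability [9]; these arguments do not cover gains that adapt. Edge-wise funnel coupling [10], [11] bounds the disagreement by the graph diameter times the funnel width. It uses continuous communication, and its gains diverge if the funnel closes. To our knowledge, no tight network-dependent bound on the peak error of adaptive coupling is known.

This paper gives such bounds for bounded-degree graphs, globally Lipschitz gradients and a strongly convex average cost. They involve two graph constants $\Gamma_1$ and $\Gamma_2$. The law of [7], started from zero gains, has worst-case squared peak error of order $\Gamma_2$. No disagreement-driven mechanism (Definition 1) improves on order $\Gamma_1$ for sufficiently curved costs, and a new law attains this order. The worst-case root-mean-square (RMS) peak of [7] is always at least of the order of the square of the optimal one. We also show what is gained by going beyond relative information.

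Section II states the problem. Section III contains the theorems and proofs, Section IV evaluates the bounds on several networks, and Section V concludes.

## II. PROBLEM FORMULATION

A group of $N\ge2$ agents with differentiable costs $f_i:\mathbf R^n\to\mathbf R$ must solve
$$\min_{s\in\mathbf R^n}\ \sum_{i=1}^N f_i(s).\tag{1}$$

*Assumption 1:* Each $\nabla f_i$ is $M$-Lipschitz on $\mathbf R^n$, and $\frac1N\sum_i f_i$ is $m$-strongly convex with $m>0$. Its minimizer is $s^*$.

*Assumption 2:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, unweighted and connected, with degrees $d_i\le d$.

For edge weights $\alpha$, let $\mathcal L_\alpha$ be the weighted Laplacian. Let $\mathcal L$ be the unweighted Laplacian and $\Pi=I-\mathbf 1\mathbf 1^T/N$. These matrices act blockwise on stacked vectors. For $p=1,2$, define
$$\Gamma_p=\min\Big\{\sum_{ij\in\mathcal E}\alpha_{ij}^p:\ \alpha\ge0,\ \mathcal L_\alpha\succeq\Pi\Big\}.\tag{2}$$
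The ratio $|\mathcal E|/\Gamma_1$ is Fiedler's absolute algebraic connectivity [12]. Taking traces and using the Cauchy–Schwarz inequality gives
$$\Gamma_1\ge N/4,\qquad \Gamma_2/N\ge(2/d)(\Gamma_1/N)^2.\tag{3}$$

Part i) of the following lemma is the duality of [13], [14].

*Lemma 1:* Under Assumption 2:

i) There are $y_1,\dots,y_N\in\mathbf R^N$ with $\sum_i y_i=0$, $\sum_i\|y_i\|^2=\Gamma_1$, and $\|y_i-y_j\|\le1$ on every edge.

ii) There is a unit vector $u\in\mathbf R^N$ with at most $N/2$ nonzero entries such that $u^T\mathcal L_cu\le4\Gamma_2^{-1/2}\|c\|$ for all edge weights $c$.

*Proof 1:* Let $Y$ range over the positive semidefinite matrices with trace one and $Y\mathbf 1=0$. Put $\ell_{ij}(Y)=Y_{ii}+Y_{jj}-2Y_{ij}\ge0$ for $ij\in\mathcal E$. Then $\lambda_2(\mathcal L_\alpha)=\min_Y\alpha^T\ell(Y)$. Homogeneity and the minimax theorem give
$$\Gamma_p^{-1/p}=\max_{\alpha\ge0,\ \|\alpha\|_p\le1}\lambda_2(\mathcal L_\alpha)=\min_Y\|\ell(Y)\|_{p'},$$
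where $p'$ is the conjugate exponent. For $p=1$ and an optimal $Y$, the matrix $\Gamma_1Y$ is the Gram matrix required in i).

For $p=2$, let $z$ be a centered Gaussian vector whose covariance is an optimal $Y$. Then $\mathbb E\|z\|^2=1$ and $\mathbb E\sum_{\mathcal E}(z_i-z_j)^4=3/\Gamma_2$. Hence some nonzero $z\perp\mathbf 1$ satisfies
$$\Big(\sum_{\mathcal E}(z_i-z_j)^4\Big)^{1/2}\le\sqrt{3/\Gamma_2}\,\|z\|^2.$$
Subtract a median from $z$ and keep the positive or negative part, whichever has the larger norm. The result has at most $N/2$ nonzero entries, squared norm at least $\|z\|^2/2$, and no larger edge differences. Normalizing and applying the Cauchy–Schwarz inequality proves ii). ∎

Our objective is to bound $\sup_t\sum_i\|x_i(t)-s^*\|^2$, where $x_i$ is the state of agent $i$.

## III. MAIN RESULTS

The algorithm of [7] is
$$\dot x_i=-\nabla f_i(x_i)-\xi_i-v_i,\qquad \dot v_i=\xi_i,\qquad \xi_i=\sum_{j\sim i}c_{ij}(\tilde x_i-\tilde x_j),\tag{4}$$
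with $\sum_i v_i(0)=0$. Here $\tilde x_i$ is the last state broadcast by agent $i$, and all agents broadcast at $t=0$. Write $e_i=\tilde x_i-x_i$ and $C_i=\sum_{j\sim i}c_{ij}$. Agent $i$ broadcasts as soon as the inequality
$$(d_i+\sigma C_i)\|e_i\|^2<\frac14\sum_{j\sim i}\|\tilde x_i-\tilde x_j\|^2+\mu\mathrm e^{-\nu t}\tag{5}$$
fails. The gains obey
$$\dot c_{ij}=k\|\tilde x_i-\tilde x_j\|^2,\qquad c_{ij}(0)=0.\tag{6}$$
The constants $k,\sigma,\mu,\nu$ are positive. A common rate $k$ and zero initial gains are the choices made in the simulations of [7].

Broadcasts at the same instant are processed in a fixed order. Each agent fires at most once per instant, because its error is reset, so (5) holds at all times. If states and gains are bounded on a bounded interval, then $\dot x$ is bounded, and $\|e_i\|$ must reach a fixed positive level between broadcasts. Thus a solution can end in finite time only if a state or a gain becomes unbounded.

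We say that an algorithm *solves* (1) if its solutions exist for all time, have no Zeno behavior, have bounded gains, and satisfy $x_i\to s^*$. Set
$$\varphi_i=x_i-s^*,\qquad \psi_i=v_i+\nabla f_i(s^*),\qquad E_0=\|\varphi(0)\|^2+\|\psi(0)\|^2.$$
The letter $K$ denotes constants that depend only on $m,M,\sigma,d$ and may change between occurrences.

For symmetric nonnegative gains,
$$-2x^T\mathcal L_c\tilde x\le-\tilde x^T\mathcal L_c\tilde x+e^T\mathcal L_ce,\qquad e^T\mathcal L_ce\le2\sum_iC_i\|e_i\|^2.\tag{7}$$
Summing (5) and using $\mathcal L\preceq2d\,\Pi$ gives
$$\|e\|^2+\tfrac\sigma2e^T\mathcal L_ce\le d\|\Pi\tilde x\|^2+N\mu\mathrm e^{-\nu t}.\tag{8}$$

All upper bounds below come from the next lemma. As in [2], [7], its proof uses the variable $\varphi+\psi$.

*Lemma 2:* Let Assumptions 1 and 2 hold, and run (4), (5) with any symmetric nonnegative gains. There are $K_0=K_0(m,M,\sigma,d)\ge1$ and a quadratic form $V$, within a factor $K_0$ of $\|\varphi\|^2+\|\psi\|^2$, such that
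$$\dot V\le-V/K_0+K_0\|\Pi\tilde x\|^2-\tilde x^T\mathcal L_c\tilde x+K_0N\mu\mathrm e^{-\nu t}.\tag{9}$$

*Proof 2:* Let $g_i=\nabla f_i(x_i)-\nabla f_i(s^*)$ and $\chi=\varphi+\psi$, and let $\bar\varphi$ be the mean of the $\varphi_i$. Then
$$\dot\varphi=\varphi-g-\chi-\mathcal L_c\tilde x,\qquad \dot\chi=\varphi-g-\chi,\qquad \dot{\bar\varphi}=-\tfrac1N\sum_i\nabla f_i(x_i).$$
Assumption 1, Young's inequality, (7), and $\|\varphi\|^2=N\|\bar\varphi\|^2+\|\Pi x\|^2$ yield
$$\begin{aligned}
\tfrac{d}{dt}N\|\bar\varphi\|^2&\le-m\|\varphi\|^2+(m+M^2/m)\|\Pi x\|^2,\\
\tfrac{d}{dt}\|\chi\|^2&\le-\|\chi\|^2+(M+1)^2\|\varphi\|^2,\\
\tfrac{d}{dt}\|\varphi\|^2&\le(2M+3)\|\varphi\|^2+\|\chi\|^2-\tilde x^T\mathcal L_c\tilde x+e^T\mathcal L_ce.
\end{aligned}$$
Take $V=\|\varphi\|^2+2\|\chi\|^2+\beta N\|\bar\varphi\|^2$ with $\beta m=2M+4+2(M+1)^2$. Then
$$\dot V\le-\|\varphi\|^2-\|\chi\|^2+K\|\Pi x\|^2-\tilde x^T\mathcal L_c\tilde x+e^T\mathcal L_ce.$$
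Now apply $\|\Pi x\|^2\le2\|\Pi\tilde x\|^2+2\|e\|^2$ and (8). ∎

We first determine the peak error of the law in [7].

*Theorem 1:* Let Assumption 2 hold and consider (4)–(6).

i) Under Assumption 1, the algorithm solves (1) and
$$\sup_t\|\varphi(t)\|^2\le K\,(E_0+N\mu/\nu+\Gamma_2/k).$$

ii) There are scalar quadratic costs satisfying Assumption 1 with $(m,M)=(8,24)$, and initial states with $v(0)=0$ and arbitrarily small $E_0$, for which
$$\sup_t\|\varphi(t)\|^2\ge\kappa\,\Gamma_2/k.$$
The constant $\kappa>0$ depends only on $\sigma$ and $d$.

*Proof 3:* i) Let $\alpha$ be feasible in (2), so that $\|\Pi\tilde x\|^2\le\tilde x^T\mathcal L_\alpha\tilde x$. Integrating (9) and using (6) gives
$$V(t)+\frac1{K_0}\int_0^tV\le V(0)+\frac{K_0N\mu}{\nu}+\frac1k\sum_{ij\in\mathcal E}\int_0^{c_{ij}(t)}(K_0\alpha_{ij}-r)\,dr.\tag{10}$$
Each integral on the right is at most $K_0^2\alpha_{ij}^2/2$, which proves the estimate. Each also tends to $-\infty$ as $c_{ij}\to\infty$, so the gains are bounded. The solution is therefore global and free of Zeno behavior. Since $V$ is integrable and $\dot V$ is bounded, $V\to0$.

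ii) Take $u$ from Lemma 1 ii). Let $f_i(s)=h_is^2/2$, with $h_i=-8$ on the support of $u$ and $h_i=24$ elsewhere. The mean curvature is at least $8$ and $s^*=0$. With $H=\operatorname{diag}(h_i)$ we have $Hu=-8u$.

Multiplying $(x,v)$ by $\sqrt k$ changes $(k,\mu)$ into $(1,k\mu)$, so assume $k=1$. Let $x(0)=\epsilon u$ and $v(0)=0$, and define
$$\rho(t)=\epsilon\mathrm e^{8t},\quad w=x-\rho u,\quad q=w+v,\quad W=\|w\|^2+\|q\|^2/8.$$
Define $T$ by $\rho(T)=\eta\sqrt{\Gamma_2}$, where $\eta\in(0,1]$ is chosen below. Work on the maximal interval $[0,T_1]\subseteq[0,T]$ on which $W\le\rho^2$. There, $\|x\|\le2\rho$ and $\|v\|\le4\rho$.

Put $D=\|c\|^2/2$. Then
$$\dot D=\tilde x^T\mathcal L_c\tilde x,\qquad \sum_iC_i^2/d_i\le4D.\tag{11}$$
By (5) and (6),
$$2C_ie_i^2\le\frac{C_i\dot C_i}{2(d_i+\sigma C_i)}+r_i,\qquad r_i=2C_i\min\{e_i^2,\mu\mathrm e^{-\nu t}\}.\tag{12}$$
Since $|\tilde x_i|\le2\rho$, we have $|e_i|\le4\rho$ and $C_i\le d\rho^2$. Thus $\sum_ir_i\le8dN\sqrt\mu\,\rho^3\mathrm e^{-\nu t/2}$. The maximum of $\rho^{1/2}\mathrm e^{-\nu t/2}$ on $[0,T]$ is attained at an endpoint and tends to zero with $\epsilon$. For small $\epsilon$, therefore,
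$$\sum_ir_i\le\Gamma_2^{-1/4}\rho^{5/2}\le\sqrt\eta\,\rho^2.\tag{13}$$

*Step 1: $D\le K\rho^2$.* Integrating the derivative of $\|x\|^2$ and using (7) gives
$$D(t)\le K\rho(t)^2+\sum_i\int_0^t2C_ie_i^2.$$
Split the $i$-th integral at the first time $\tau_i\le\infty$ at which $C_i=\Lambda:=2d/\sigma$. By (11)–(13), the parts after the times $\tau_i$ total at most
$$\frac{\sum_iC_i^2}{4\sigma\Lambda}+\rho^2\le\frac D2+\rho^2.$$
Before $\tau_i$, we have $\xi_i^2\le\Lambda\sum_{j\sim i}c_{ij}(\tilde x_i-\tilde x_j)^2$. Let $X_i(t)$ be the maximum of $|x_i|$ on $[0,\min\{t,\tau_i\}]$. Integrating $2|x_i\dot x_i|$ shows that
$$\sum_iX_i^2\le\epsilon^2+2\int_0^t\|x\|\Big(\|Hx+v\|+\sqrt{2\Lambda\dot D}\Big)\le K(\rho^2+\rho\sqrt D).$$
Before $\tau_i$ we also have $2C_ie_i^2\le8\Lambda X_i^2$. As $D$ is nondecreasing, these parts total at most $K(\rho^2+\rho\sqrt D)$. Hence $D\le D/2+K(\rho^2+\rho\sqrt D)$, which proves the claim.

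*Step 2: $x$ stays close to $\rho u$.* The error equations are
$$\dot q=(I-H)w-q,\qquad \dot w=\dot q-\mathcal L_c\tilde x.$$
For $h\in\{-8,24\}$, maximizing over $q_i$ shows that $2(w_i+q_i/8)((1-h)w_i-q_i)\le19w_i^2$. By (7) and (12),
$$\dot W\le19W-\dot D+\sum_i\frac{C_i\dot C_i}{2d_i}+\sum_ir_i+2\rho\sqrt{u^T\mathcal L_cu}\sqrt{\dot D}.$$
By (11), the second and third terms together have a nonpositive integral over $[0,t]$. Lemma 1 and Step 1 give $u^T\mathcal L_cu\le K\Gamma_2^{-1/2}\rho$. The integral of the last term is thus at most $K\Gamma_2^{-1/4}(\int_0^t\rho^3)^{1/2}D^{1/2}$. Consequently,
$$W(t)\le19\int_0^tW+K\Gamma_2^{-1/4}\rho(t)^{5/2}.$$
Since $\rho^{5/2}$ grows at rate $20>19$, Gronwall's inequality gives
$$W\le K\Gamma_2^{-1/4}\rho^{5/2}\le K\sqrt\eta\,\rho^2,$$
with $K$ independent of $\eta$. Choose $\eta$ so that $K\sqrt\eta\le1/4$. Then $T_1=T$ and $\|x(T)\|\ge\eta\sqrt{\Gamma_2}/2$. ∎

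*Remark 1:* The choice of $k$ is described in [7, Remark 3] as a tradeoff between speed and communication. By Theorem 1, a bounded RMS peak requires $k$ to be at least of order $\Gamma_2/N$. This is global information, and it has order $N^4$ on a path.

*Remark 2:* Convergence is asserted in [7, Theorem 1] for locally Lipschitz gradients and a strictly convex sum. We do not use that statement, because it fails without a growth restriction; see [15] for related discrete-time examples. Take two agents with $f_1=-s^6$, $f_2=s^6+s^2$, $x(0)=(R,0)$, $v(0)=0$ and $R>2$. Let $X$ be the running maximum of $|x_1|$ and $|x_2|$. While $c_{12}<1$ and $|v_1|<1$, we have $|\xi_i+v_i|\le3X$. This forces $|x_2|\le X/2$, $X=x_1$ and $\dot x_1\ge x_1^5$. Then $c_{12}\le4k\int_R^\infty s^{-3}ds$ and $|v_1|\le2\int_R^\infty s^{-4}ds$. For large $R$ both bounds are below one, so $x_1$ escapes in finite time.

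We next ask how much any other gain law or trigger can improve on Theorem 1. A *mechanism* is a deterministic causal rule that produces the gains and broadcast times in (4) from the history of $(x,v)$. It may read all states, and its gains need not be monotone or symmetric.

We require the usual well-posedness. If the gradients are replaced by continuous functions of $(t,x_i)$ that are Lipschitz in $x_i$, there is a unique maximal solution. Its broadcasts are locally finite, and it ends in finite time only if a state or a gain is unbounded. Let
$$\Delta(t)=\sup_{\tau\le t}\max_{ij\in\mathcal E}\|\tilde x_i(\tau)-\tilde x_j(\tau)\|.$$

*Definition 1:* A mechanism is *disagreement-driven* if there are $\bar c,\delta>0$ and $\theta\in[0,1)$, common to all dimensions and all graphs in Assumption 2, such that every solution has the following properties.

a) If $\Delta(\tau)\le\delta\mathrm e^{\tau-t}$ for all $\tau\le t$, then $|c_{ij}(t)|\le\bar c$ on all edges.

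b) $\|e_i(t)\|\le\theta\Delta(t)+b(t)$, where $b(t)\to0$ and $b$ does not depend on the solution.

Property a) says that gains remain moderate until some edge has seen an appreciable disagreement. It holds for every law $\dot c_{ij}=\Phi(c_{ij},\|\tilde x_i-\tilde x_j\|)$ with a fixed initial gain, $\Phi$ locally Lipschitz and $\Phi(\cdot,0)=0$. For nonnegative gains, the trigger (5) satisfies b) with $\theta=1/2$.

*Theorem 2:* Let Assumption 2 hold and run (4) with a disagreement-driven mechanism. Put $B=1+2\sqrt{2d}$ and $A=(B+3)/(1-\theta)$, and let $a\ge\max\{2,16\bar cdA\}$. For every $\varepsilon_0>0$, there are costs in a dimension $n\le N$ satisfying Assumption 1 with $(m,M)=(a,9a)$, and an initial state with $v(0)=0$ and $E_0\le\varepsilon_0$, such that
$$\sup_t\|\varphi(t)\|^2\ge\frac{\delta^2}{4A^2}\,\Gamma_1.$$

*Proof 4:* We steer the agents with time-varying forces and then realize those forces as gradients of fixed costs. This is a continuous-time use of the resisting oracle idea [16].

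*Step 1: the target shape.* Take $y$ from Lemma 1 i) and delete its constant coordinates. For each remaining coordinate $l$, give the sign $\varsigma_i^l=-1$ to $\lfloor N/2\rfloor$ agents with the smallest $y_i^l$, and $+1$ to the others. Each sign is used by at least $N/3$ agents. Translate $y$ so that $\varsigma_i^ly_i^l\ge0$. This does not decrease $\sum_i\|y_i\|^2$. Define
$$r_i^l=\Big(\sum_{pq\in\mathcal E}(2d)^{-\operatorname{dist}(i,\{p,q\})}(y_p^l-y_q^l)^2\Big)^{1/2}>0,\qquad u_i^l=y_i^l+\varsigma_i^lr_i^l.$$
At most $d^{h+1}$ edges lie at distance $h$ from $i$, so $\sum_l(r_i^l)^2\le2d$. For neighbors $i,j$, we have $|y_i^l-y_j^l|\le r_i^l$ and $r_j^l\le\sqrt{2d}\,r_i^l$. Therefore $u_i^l\ne0$, and
$$\|u\|^2\ge\Gamma_1,\qquad |u_j^l|\le B|u_i^l|,\qquad \|u_i-u_j\|\le B\quad(ij\in\mathcal E).\tag{14}$$

*Step 2: steering.* Let $\rho(t)=(\delta/A)\mathrm e^{a(t-T)}$ and $\omega(t)=(\delta/A)\mathrm e^{t-T}$, so that $\rho\le\omega$ on $[0,T]$. Let $R=1+\max_i\|u_i\|$. For all large $T$,
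$$\min\{4R\rho(t),b(t)\}\le\omega(t)\quad\text{on }[0,T].\tag{15}$$
Indeed, $4R\rho\le\omega$ when $T-t\ge\ln(4R)$, because $a\ge2$. On the remaining interval, $\omega\ge\delta/(4AR)\ge b$ if $T$ is large.

Run the mechanism from $x(0)=\rho(0)u$ and $v(0)=0$, with $\nabla f_i(x_i)$ replaced by $a(x_i-2\rho u_i)$. The error $w=x-\rho u$ satisfies
$$\dot w_i=-aw_i-\xi_i-v_i,\qquad w(0)=0.\tag{16}$$
Consider an initial subinterval of $[0,T]$ on which
$$|w_i^l|\le\rho|u_i^l|,\qquad \|w_i\|\le\omega\qquad\text{for all }i,l.\tag{17}$$
There, $|x_i^l|$ and $|\tilde x_i^l|$ are at most $2\rho|u_i^l|$, so $\|e_i\|\le4R\rho$. Property b) and (15) give $\|e_i\|\le\theta\Delta+\omega$. By (14), $\|x_i-x_j\|\le(B+2)\omega$ on every edge.

The difference $\tilde x_i-\tilde x_j$ changes only when $i$ or $j$ broadcasts, and then one of $e_i,e_j$ vanishes. Since $\omega$ and $\Delta$ are nondecreasing, $\Delta\le(B+3)\omega+\theta\Delta$. Hence
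$$\Delta(t)\le A\omega(t)=\delta\mathrm e^{t-T},$$
and property a) gives $|c_{ij}|\le\bar c$. Using (14) and $v_i=\int_0^t\xi_i$, we obtain
$$|\xi_i^l+v_i^l|\le4\bar cd(1+B)\rho|u_i^l|\le\tfrac a4\rho|u_i^l|,\qquad \|\xi_i+v_i\|\le2\bar cdA\omega\le\tfrac a8\omega.$$
Solving (16) now improves both bounds in (17) by a factor of $8$. By continuity and well-posedness, the solution exists on $[0,T]$ and satisfies the improved bounds there. In particular, $|\dot w_i^l|\le\frac38a\rho|u_i^l|$, so
$$\|x(T)\|\ge\frac{\delta}{2A}\sqrt{\Gamma_1},\qquad \frac12\le\frac{\dot x_i^l}{a\rho u_i^l}\le\frac32\quad\text{a.e.}\tag{18}$$

*Step 3: fixed costs.* By (18), each $x_i^l$ is bi-Lipschitz on $[0,T]$ and moves monotonically away from zero. On its range, define
$$h_i^l(x_i^l(t))=a\big(x_i^l(t)-2\rho(t)u_i^l\big).$$
The slope of $h_i^l$ is $a-2a^2\rho u_i^l/\dot x_i^l\in[-3a,0]$ almost everywhere. Extend $h_i^l$ continuously by $-as$ between $0$ and $x_i^l(0)$, by a constant beyond $x_i^l(T)$, and by $9as$ on the opposite half-line. Set
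$$f_i(s)=\sum_l\int_0^{s^l}h_i^l(\tau)\,d\tau.$$
Every $\nabla f_i$ is $9a$-Lipschitz and vanishes at zero. On each half-line, at least a third of the functions $h_1^l,\dots,h_N^l$ have slope $9a$, and the others have slope at least $-3a$. Their mean slope is at least $a$. Thus Assumption 1 holds with $s^*=0$.

The trajectory of Step 2 solves (4) for these costs on $[0,T]$. By uniqueness, it is the trajectory that the mechanism generates. Finally, $E_0=\rho(0)^2\|u\|^2\to0$ as $T\to\infty$. ∎

The order $\Gamma_1$ is attained by replacing (6) with
$$\dot c_{ij}=k(1+c_{ij})^{3/2}\|\tilde x_i-\tilde x_j\|^2,\qquad c_{ij}(0)=0.\tag{19}$$
This law uses the same information as (6).

*Theorem 3:* Under Assumptions 1 and 2, the algorithm (4), (5), (19) solves (1), and
$$\sup_t\|\varphi(t)\|^2\le K\,(E_0+N\mu/\nu+\Gamma_1/k).$$

*Proof 5:* Integrating (9) gives (10) with the integrand $(K_0\alpha_{ij}-r)(1+r)^{-3/2}$. Each integral is at most $2K_0\alpha_{ij}$. Choosing $\alpha$ optimal for $\Gamma_1$ proves the estimate. Each integral still tends to $-\infty$ as $c_{ij}\to\infty$, so the gains are bounded. The rest follows as in Theorem 1 i). ∎

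*Remark 3:* The law (19) satisfies property a) with $\bar c=2k\delta^2$ whenever $k\delta^2\le1$. Taking $k\delta^2$ small in terms of $d$, Theorem 2 applies with every $a\ge2$. The term $\Gamma_1/k$ is therefore tight in both the graph and $k$.

*Remark 4:* Adaptation rates that depend on the adapted parameter are known in adaptive control [17]. Here the rate enforces $\int_0^\infty\|\tilde x_i-\tilde x_j\|^2dt\le2/k$ on every edge. This is an integral counterpart of the funnels in [10], [11], and it allows bounded gains and event-triggered communication.

The last result shows that property a) is essential. Neighbors also know how far each broadcast state has moved since $t=0$. For an increasing bijection $\Psi$ of $[0,\infty)$, let
$$c_{ij}(t)=k\int_0^t\|\tilde x_i-\tilde x_j\|^2d\tau+\Psi\big(\|\tilde x_i(t)-x_i(0)\|+\|\tilde x_j(t)-x_j(0)\|\big).\tag{20}$$

*Theorem 4:* i) Under Assumptions 1 and 2, the algorithm (4), (5), (20) solves (1). If $\|\varphi_i(0)\|,\|\psi_i(0)\|\le R_0$ for all $i$, then
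$$\sup_t\max_i\|\varphi_i(t)\|\le K\big(R_0+\sqrt\mu+\Psi^{-1}(KN^3)\big).$$

ii) Consider a mechanism with symmetric gains. Suppose that, for all $R$ and $T$, the gains are bounded in absolute value independently of the graph as long as $t\le T$ and all $\|x_i\|$ have stayed at most $R$. The law (20) is an example. On paths with even $N$, there are scalar costs with $(m,M)=(1,3)$ and $s^*=0$ such that, from $x(0)=\mathbf 1$ and $v(0)=0$, we have $\sup_t\max_i|x_i(t)|\to\infty$ as $N\to\infty$.

*Proof 6:* i) The second term of (20) is nonnegative, so (10) holds with $c_{ij}$ replaced by the first term. This bounds the states and then both terms. Convergence follows as before.

Let $K_1=3K_0^3$, $K_2=\max\{2,K_0,dK_1/\sigma\}$ and $S=R_0+\sqrt\mu+\Psi^{-1}(K_2N^3)$. Call agent $i$ *far* if $\|\tilde x_i-s^*\|>S$. Every edge at a far agent has gain at least $K_2N^3$. Summing along paths gives $\Pi\preceq N^2\mathcal L$. Hence every $z$ supported on far agents satisfies
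$$z^T\mathcal L_cz\ge K_2N\|\Pi z\|^2.\tag{21}$$
Let $Q_r(s)$ be $s$ minus its projection onto the ball of radius $r$ about $s^*$. It satisfies
$$\|Q_r(s)-Q_r(s')\|^2\le(Q_r(s)-Q_r(s'))^T(s-s').\tag{22}$$

First take $z_i=Q_S(\tilde x_i)$. By (21) and (22),
$$\|\Pi\tilde x\|^2\le2NS^2+2\|\Pi z\|^2\le2NS^2+\tilde x^T\mathcal L_c\tilde x/K_0.$$
Then (9) gives $\dot V\le-V/K_0+3K_0NS^2$, so $\|\varphi\|^2+\|\psi\|^2\le K_1NS^2$ at all times.

Next, $\|e_i\|^2\le2S^2$. If neither $i$ nor a neighbor is far, this follows directly from (5). Otherwise $C_i\ge K_2N^3$, and (5) gives $\|e_i\|^2\le dK_1NS^2/(\sigma K_2N^3)+\mu\le2S^2$. It follows from (8) that $e^T\mathcal L_ce\le KNS^2$.

Finally take $z_i=Q_{S'}(x_i)$ with $S'=(3+\sqrt{2K_1})S$. This vector is supported on at most $N/2$ agents, all of them far. Thus $\|\Pi z\|^2\ge\|z\|^2/2$, and (21) gives $z^T\mathcal L_cz\ge N\|z\|^2$. By (22), $2z^T\mathcal L_c\tilde x\ge z^T\mathcal L_cz-e^T\mathcal L_ce$. With $g$ as in Proof 2,
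$$\tfrac d{dt}\|z\|^2=-2z^T(g+\psi+\mathcal L_c\tilde x)\le KNS^2-N\|z\|^2.$$
Since $z(0)=0$, we obtain $\|z\|\le KS$ and $\|\varphi_i\|\le S'+KS$.

ii) Put $f_i=-s^2/2$ on the first half of the path and $f_i=3s^2/2$ on the second. Suppose that the peak is at most $R$ for infinitely many $N$, and let $T=\ln(2R)$. On $[0,T]$, the flow $\zeta=c_{ij}(\tilde x_i-\tilde x_j)$ across the middle edge is bounded independently of $N$. The mean $\bar x$ of the first half obeys
$$\dot{\bar x}=\bar x-\frac2N\Big(\zeta+\int_0^t\zeta\Big),\qquad \bar x(0)=1.$$
Hence $\bar x(T)=2R+O(1/N)$, a contradiction. ∎

## IV. EXAMPLES

Fix $m\le8$, $M\ge72$ and the parameters $k,\sigma,\mu,\nu,d$. Consider the worst RMS peak $\sup_t\|\varphi(t)\|/\sqrt N$ over all dimensions, admissible costs and initial states with $E_0\le N$. By Theorems 1–3, Remark 3 and (3), it has order $\sqrt{\Gamma_2/N}$ for (6) and $\sqrt{\Gamma_1/N}$ for (19).

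| Graph | Law (6) of [7] | Law (19), matching Theorem 2 |
|---|---|---|
| Path | $N^2$ | $N$ |
| Square grid | $N$ | $\sqrt N$ |
| Complete binary tree | $\sqrt N$ | $\log N$ |
| Expander | $1$ | $1$ |

Uniform weights give $\Gamma_p\le|\mathcal E|/\lambda_2(\mathcal L)^p$. Together with (3), this settles expanders. A path or grid of side $\ell$ has $\lambda_2(\mathcal L)$ of order $\ell^{-2}$. Testing (2) with a coordinate function gives $\Gamma_1=\Omega(N\ell^2)$, and (3) then gives $\Gamma_2=\Omega(N\ell^4)$. The same function can replace $y$ in Proof 4, so scalar costs suffice on these graphs.

For the tree, Lemma 1 i) gives $\Gamma_1\le N\operatorname{diam}(\mathcal G)^2$. Testing (2) with the depth, signed oppositely on the two main subtrees, gives $\Gamma_1=\Omega(N\log^2N)$. The indicator of one main subtree gives $\Gamma_2=\Omega(N^2)$. For the matching upper bound, give each edge at depth $h\ge1$ the weight $3N(2/3)^h$. At most $N2^{-h}$ nodes lie below that edge, so the Cauchy–Schwarz inequality along paths to the root shows that these weights are feasible. Their squares sum to at most $72N^2$.

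For comparison, the law (20) with $\Psi(r)=\mathrm e^r-1$ keeps every agent within $O(\log N)$ of the minimizer on all these graphs when $R_0$ is fixed.

## V. CONCLUSIONS

Under Assumptions 1 and 2, the worst-case squared peak error of the mechanism in [7], started from zero gains, has order $\Gamma_2$ on the cost class of Section IV. For sufficiently curved costs, the best order among disagreement-driven mechanisms is $\Gamma_1$, and one extra factor in the gain law attains it. Displacement information reduces the growth to any prescribed unbounded rate. We have not bounded the number of broadcasts that these improvements require, nor optimized the dependence on $m$, $M$ and $d$.
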